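\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{rem}[definition]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[A counting proof for sparse associative memories]{On a counting proof of the storage capacity of sparse higher-order associative memories}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
L\"owe and Vermet proved that Amari's associative memory with $N$ neurons and
interactions of fixed order $n$ can store $\alpha N^n/(\log N)^n$ sparse
patterns for small $\alpha>0$, in the sense of fixed-pattern stability. Their
proof estimates exponential moments of a $U$-statistic.

In this note we replace that estimate by two union bounds. The first shows that
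no pattern adds more than $n!$ to the field of an inactive neuron. The second
shows that too few patterns add anything for the threshold to be exceeded. A
small refinement of this count determines the exact capacity for every
$n\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

An associative memory in the sense of Hopfield \cite{Hop82} stores patterns as
fixed points of a dynamics on $N$ neurons. There are two well-known ways of
increasing the number of patterns it can hold. One is to use sparse patterns,
as in the models of Willshaw \cite{WBL69}, Amari \cite{Ama89}, and Gripon and
Berrou \cite{ABGJ14}. With pair interactions and about $\log N$ active neurons
per pattern, this gives the storage scale $N^2/(\log N)^2$, see \cite{GHLV16}.
The other is to let more than two neurons interact, see
\cite{New88,KH16,DHLUV17}.

L\"owe and Vermet \cite{LV26} use both at once. Their main result
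\cite[Theorem~3.1]{LV26} says that Amari's model of fixed order $n$ reaches the
scale $N^n/(\log N)^n$. The difficulty is to show that none of the roughly $N$
inactive neurons of a pattern is switched on by the dynamics. For $n=2$ this
was done in \cite{GHLV16} by computing an exponential moment of the local
field. For general $n$, the proof in \cite{LV26} expresses the contribution of
each pattern through a $U$-statistic, decouples it by Hoeffding's average over
permutations \cite{Hoe63} and Jensen's inequality, expands the resulting moment
generating function, and tunes its parameter. We know of no other proof.

The purpose of this note is to prove the theorem by counting. With high
probability, the pattern under consideration shares at most $n$ active neurons
with each of the others. Then each pattern contributes at most $n!$ to the
field of an inactive neuron, and an error needs contributions from order
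$(\log N)^{n-1}$ different patterns. Different patterns are independent, so a
union bound over their choice finishes the proof. No decoupling and no
exponential moments are needed, and all $n\ge2$ are treated together. With one
more union bound and standard binomial tail estimates, the same count gives
the exact capacity for $n\ge3$, for which \cite{LV26} provides a lower bound.

The treatment of the active neurons and the comparison of the Willshaw model
with Amari's model are those of \cite{GHLV16,LV26}. Bounding an upper tail by
counting independent contributions, after excluding large coincidences, is a
classical device in probabilistic combinatorics, see \cite{ET90} and the survey
\cite{JR02}. The closest earlier argument is the one given in \cite{LV26} for
the Gripon--Berrou model, which bounds all overlaps and then counts the
messages that use a given neuron. In Amari's model far too many patterns use a
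given neuron for this to work as it stands. Our observation is that one should
count only the patterns with overlap at least $n-1$, and that no overlap
exceeds $n$.

Section~2 recalls the models, Section~3 contains the statements, and Section~4
the proofs. For completeness we also cover the results of \cite{LV26} on the
Gripon--Berrou model and on growing interaction order. For these we merely
condense the original arguments, and the proof of the main theorem does not use
them.

\section{The models}

We use the models of \cite{LV26}. Put
\[
L:=\log N\qquad\text{and}\qquad p:=\frac{L}{N}.
\]
For integers $x\ge0$ and $m\ge1$, let $(x)_m:=x(x-1)\cdots(x-m+1)$. This is the
number of $m$-tuples of distinct elements in a set of size $x$.

In each model a configuration $\sigma$ produces a local field $S_i(\sigma)$ at
every neuron $i$. Given a threshold $h$, all neurons are updated at the same
time by
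\[
T_i(\sigma):=\mathbf 1\{S_i(\sigma)>h\},\qquad T:=(T_i)_i .
\]

\subsection{Amari's models}
The patterns $\xi^1,\dots,\xi^M\in\{0,1\}^N$ have i.i.d.\ entries with
$\P(\xi_i^\mu=1)=p$. For an interaction order $n\ge2$, the weights and fields
are
\begin{equation}\label{eq:model}
W_{i_1,\dots,i_n}:=\sum_{\mu=1}^M\xi^\mu_{i_1}\cdots\xi^\mu_{i_n},
\qquad
S_i(\sigma):=\sum_{j_1,\dots,j_{n-1}}
W_{i,j_1,\dots,j_{n-1}}\,\sigma_{j_1}\cdots\sigma_{j_{n-1}}.
\end{equation}
The last sum is over ordered tuples of distinct elements of
$\{1,\dots,N\}\setminus\{i\}$.

\subsection{Willshaw models}
Here the patterns are the same, but every weight $W$ in \eqref{eq:model} is
replaced by $\min(W,1)$.

\subsection{GB models}
In the Gripon--Berrou model there are $l$ blocks of $c\sim\log l$ neurons, and
$(a,k)$ denotes neuron $k$ of block $a$. Each message $\xi^\mu$ activates one
uniformly chosen neuron per block, and all these choices are independent. A set
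of $n$ neurons from distinct blocks has weight $1$ if some message activates
all of them, and weight $0$ otherwise. The field $S_{(a,k)}(\sigma)$ is the
total weight of those sets which consist of $(a,k)$ and $n-1$ neurons that are
active in $\sigma$.

\section{Storage capacities}

The patterns are exchangeable, so the probability that $\xi^\mu$ is a fixed
point of $T$ does not depend on $\mu$. We therefore state all results for
$\xi^1$. Following \cite{LV26}, the \emph{fixed-pattern storage capacity}
$\alpha_{\mathrm c}^{\mathrm{fp}}$ on a scale $(a_N)$ is the supremum of all
$\alpha>0$ such that this probability tends to one for
$M=\lfloor\alpha a_N\rfloor$.

The main theorem is \cite[Theorem~3.1]{LV26}, here with an explicit constant.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and $0<\gamma<1$, and put
\[
\alpha_0:=\frac{\gamma}{3\,n!}\,e^{-2\,n!/\gamma}.
\]
For every $0<\alpha<\alpha_0$, Amari's model of order $n$ with
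\begin{equation}\label{eq:parameters}
h=\gamma(\log N)^{n-1}
\qquad\text{and}\qquad
M=\left\lfloor\alpha\frac{N^n}{(\log N)^n}\right\rfloor
\end{equation}
satisfies $\P(T(\xi^1)=\xi^1)\to1$ as $N\to\infty$.
\end{theorem}

As in \cite[Corollary~3.2]{LV26}, the weights may be clipped.

\begin{corollary}\label{cor:willshaw}
Theorem~\ref{thm:main} also holds for the Willshaw model.
\end{corollary}

The next statement contains both \cite[Theorem~3.3]{LV26}, where $n$ is fixed,
and \cite[Theorem~3.7]{LV26}, where $n$ is proportional to $c$.

\begin{theorem}\label{thm:GB}
Fix $0<\alpha<\gamma<1$ and let $3\le n=O(\log l)$. The GB model with
\[
h=\gamma\binom{l-1}{n-1}\qquad\text{and}\qquad M=\lfloor\alpha c^n\rfloor
\]
satisfies $\P(T(\xi^1)=\xi^1)\to1$ as $l\to\infty$.
\end{theorem}

Taking $n=\kappa\log N$ in the following theorem gives
\cite[Theorem~3.4 and Corollary~3.6]{LV26}.

\begin{theorem}\label{thm:large}
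Suppose that $n/\log N\to\kappa\in(0,1)$, and fix
\[
0<\gamma<\gamma_\kappa:=e^{-1}(1-\kappa)^{-(1-\kappa)/\kappa}
\qquad\text{and}\qquad 0<\alpha<e^{-2/\kappa}.
\]
The Amari and Willshaw models with
\[
h=(\gamma\log N)^{n-1}
\qquad\text{and}\qquad
M=\left\lfloor\alpha^{n-1}\frac{N^n}{(\log N)^n}\right\rfloor
\]
satisfy $\P(T(\xi^1)=\xi^1)\to1$ as $N\to\infty$.
\end{theorem}

The constant $\alpha_0$ in Theorem~\ref{thm:main} was chosen to keep the proof
short. Our last result, which appears to be new, gives the best constant for
$n\ge3$.

\begin{theorem}\label{thm:sharp}
Fix $n\ge3$ and $0<\gamma<1$. In Amari's model with the parameters
\eqref{eq:parameters},
\[
\lim_{N\to\infty}\P\bigl(T(\xi^1)=\xi^1\bigr)=
\begin{cases}
1&\text{if }0<\alpha<\gamma,\\
0&\text{if }\alpha>\gamma.
\end{cases}
\]
Hence $\alpha_{\mathrm c}^{\mathrm{fp}}=\gamma$ on the scale $N^n/(\log N)^n$.
\end{theorem}

\section{Proofs}

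We write $S_i:=S_i(\xi^1)$ and assume throughout that $N$, respectively $l$, is
sufficiently large. The main theorem needs no preparation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A:=\{j:\xi^1_j=1\}$ and $d:=|A|$. Since $d$ has mean $L$ and variance at
most $L$, Chebyshev's inequality gives $|d-L|\le L^{2/3}$ with probability
tending to one. We condition on a realization of $\xi^1$ with this property.
This does not change the law of the other patterns, and all estimates below are
uniform in the realization.

For $\mu\ge2$, let $X_\mu:=\sum_{j\in A}\xi_j^\mu$ be the overlap of $\xi^\mu$
with $\xi^1$. Exchanging the two sums in \eqref{eq:model} gives
\begin{equation}\label{eq:fields}
S_i\ge(d-1)_{n-1}\quad\text{for }i\in A,
\qquad
S_i=\sum_{\mu=2}^M\xi_i^\mu\,(X_\mu)_{n-1}\quad\text{for }i\notin A.
\end{equation}
As $(d-1)_{n-1}\sim L^{n-1}$ and $\gamma<1$, all neurons in $A$ stay active.

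We first bound the size of the terms in the last sum. Let $E$ be the event that
$X_\mu\le n$ for all $\mu\ge2$. Since $Mp^n\le\alpha$, a union bound over $\mu$
and the $(n+1)$-subsets of $A$ gives
\begin{equation}\label{eq:overlap}
\P(E^c)\le M d^{n+1}p^{n+1}\le\alpha\,d^{n+1}p\longrightarrow0.
\end{equation}
On $E$, every term is at most $(n)_{n-1}=n!$.

We next bound the number $Y_i$ of nonzero terms, for $i\notin A$. The term with
index $\mu$ is nonzero exactly when $\xi^\mu$ activates $i$ and at least $n-1$
neurons of $A$. These events are independent for different $\mu$, and their
common probability $q$ satisfies
\begin{equation}\label{eq:q}
q\le\binom d{n-1}p^n .
\end{equation}
Put $k:=\lceil h/n!\rceil$, so that $k\ge\gamma L^{n-1}/n!$. Since $d\sim L$,
$e<3$ and $\alpha<\alpha_0$,
\[
\frac{eMq}{k}\le\frac{e\,\alpha\,d^{n-1}\,n!}{\gamma L^{n-1}}
\le\frac{3\alpha\,n!}{\gamma}\le e^{-2\,n!/\gamma}.
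\]
A union bound over all sets of $k$ patterns now gives
\[
\P(Y_i\ge k)\le\binom Mk q^k\le\left(\frac{eMq}{k}\right)^k
\le e^{-2L^{n-1}}\le N^{-2}.
\]

On $E$ we have $S_i\le n!\,Y_i$, so that $S_i>h$ forces $Y_i\ge k$. The
probability that some $i\notin A$ becomes active is therefore at most
$\P(E^c)+N\cdot N^{-2}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:willshaw}]
After clipping, every weight with all its indices in $A$ equals one, so the
first relation in \eqref{eq:fields} remains true. The fields outside $A$ can
only decrease.
\end{proof}

For Theorems~\ref{thm:GB} and~\ref{thm:sharp} we recall Chernoff's bound. If
$Y$ is binomial with mean at most $u$, and $v>u>0$, then
\begin{equation}\label{eq:chernoff}
\P(Y\ge v)\le e^{-I(v,u)},
\qquad
I(v,u):=v\log\frac vu-v+u\ge\frac{(v-u)^2}{2v}.
\end{equation}
Indeed, $\E[(v/u)^Y]\le e^{v-u}$, so the first inequality is Markov's. The
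second follows from $I(v,u)=\int_u^v(v-t)t^{-1}\,dt$. Note also that
$I(\lambda v,\lambda u)=\lambda I(v,u)$ for $\lambda>0$.

\begin{proof}[Proof of Theorem~\ref{thm:GB}]
Condition on $\xi^1$, and put $r:=n-1$ and $K:=\binom{l-1}r$. Every active
neuron has field $K>h$.

For $\mu\ge2$, let $X_\mu\sim\operatorname{Bin}(l,1/c)$ be the number of blocks
in which $\xi^\mu$ agrees with $\xi^1$. At an inactive neuron $(a,k)$, each set
counted by the field is activated by some message with $\mu\ge2$. Hence
\[
S_{(a,k)}\le\sum_{\mu=2}^M\xi^\mu_{(a,k)}\binom{X_\mu}{r}.
\]
Let $x:=l/c+l^{2/3}$, which is at most $l$. By \eqref{eq:chernoff}, the
probability that some $X_\mu$ exceeds $x$ is at most $M\exp(-l^{1/3}/2)$. This
tends to zero because $\log M=O(\log l\log\log l)$.

Suppose that all $X_\mu\le x$, and fix $\beta\in(\alpha,\gamma)$. Since $r$ and
$c$ are $O(\log l)$,
\[
\frac1K\binom{X_\mu}r\le\left(\frac{x}{l-r}\right)^r
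=c^{-r}\left(\frac{1+c\,l^{-1/3}}{1-r/l}\right)^r
\le\frac\gamma\beta\,c^{-r}.
\]
Thus $S_{(a,k)}>h=\gamma K$ requires that more than $\beta c^r$ messages
activate $(a,k)$. The number of such messages is binomial with mean at most
$\alpha c^r$. By \eqref{eq:chernoff}, the probability that it exceeds
$\beta c^r$ at some inactive neuron is at most $lc\exp(-I(\beta,\alpha)c^r)$.
This tends to zero because $c^r\ge c^2\sim(\log l)^2$.
\end{proof}

In the remaining two proofs we keep the conditioning and the notation from the
proof of Theorem~\ref{thm:main}. Observe that \eqref{eq:fields} and
\eqref{eq:q} do not require $n$ to be fixed, and that \eqref{eq:overlap} does
not require $\alpha$ to be small.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Stirling's formula, applied to $(d-1)_{n-1}=(d-1)!/(d-n)!$, gives
\[
\log\frac{(d-1)_{n-1}}{L^{n-1}}
=(d-1)\log\frac{d-1}L-(d-n)\log\frac{d-n}L-(n-1)+O(\log L).
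\]
As $d/L\to1$ and $n/L\to\kappa$, the right-hand side is
$(n-1)(\log\gamma_\kappa+o(1))$. Since $\gamma<\gamma_\kappa$, it follows from
\eqref{eq:fields} that $S_i>h$ for all $i\in A$.

Outside $A$, all fields vanish with high probability. Indeed, \eqref{eq:q} and
$\binom d{n-1}\le2^d\le N$ give
\[
\P(Y_i\ge1\text{ for some }i\notin A)\le NMq\le N^2\alpha^{n-1}
=N^{2+\kappa\log\alpha+o(1)}\longrightarrow0.
\]
The statement for the Willshaw model follows as in
Corollary~\ref{cor:willshaw}.
\end{proof}

Let us finally return to fixed $n$. In the proof of Theorem~\ref{thm:main} we
bounded every nonzero term by $n!$. In fact, with high probability, all but at
most one of these terms at each neuron equal $(n-1)!$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\lambda:=L^{n-1}/(n-1)!$, so that $h=(n-1)!\,\gamma\lambda$. Considering
only overlaps equal to $n-1$, we get $q\ge\binom d{n-1}p^n(1-p)^d$. Together
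with \eqref{eq:q} and $dp\to0$, this shows that the binomial variable $Y_i$ has
mean
\[
\E[Y_i]=(M-1)q\sim\alpha\lambda .
\]

Let $\alpha>\gamma$ and fix one $i\notin A$. By Chebyshev's inequality,
$Y_i>\gamma\lambda$ with probability tending to one. In that case
$S_i\ge(n-1)!\,Y_i>h$, and $\xi^1$ is not a fixed point.

Now let $\alpha<\gamma$. Denote by $F$ the event that each $i\notin A$ is
active in at most one pattern $\xi^\mu$, $\mu\ge2$, with $X_\mu\ge n$. A union
bound over $i$ and over pairs of patterns gives
\[
\P(F^c)\le N\bigl(Md^np^{n+1}\bigr)^2\le\alpha^2d^{2n}Np^2\longrightarrow0.
\]
On $E\cap F$ we have $S_i\le(n-1)!\,Y_i+n!$ for all $i\notin A$, so that
$S_i>h$ forces $Y_i>\gamma\lambda-n$. Fix $\alpha<u<v<\gamma$. Then
$\E[Y_i]\le u\lambda$ and $\gamma\lambda-n\ge v\lambda$. By
\eqref{eq:chernoff}, the probability that some $i\notin A$ becomes active is at
most
\begin{equation}\label{eq:final}
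\P(E^c)+\P(F^c)+Ne^{-I(v,u)\lambda}.
\end{equation}
This tends to zero, because $\lambda/L\to\infty$ for $n\ge3$. The neurons in
$A$ stay active as before.
\end{proof}

\begin{rem}
The bound \eqref{eq:final} also holds for $n=2$, where $\lambda=L$. Choosing
$u$ close to $\alpha$ and $v$ close to $\gamma$, we obtain stability whenever
\[
\alpha<\gamma\qquad\text{and}\qquad
\gamma\log\frac\gamma\alpha-\gamma+\alpha>1.
\]
This is the condition that results from the proof of
\cite[Theorem~4.1]{GHLV16}. Thus the counting argument also recovers the
constant obtained there for pair interactions.
\end{rem}

\begin{thebibliography}{DHLUV17}

\bibitem[ABGJ14]{ABGJ14}
Behrooz~Kamary Aliabadi, Claude Berrou, Vincent Gripon, and Xiaoran Jiang.
\newblock Storing sparse messages in networks of neural cliques.
\newblock {\em IEEE Trans. Neural Netw. Learn. Syst.}, 25:980--989, 2014.

\bibitem[Ama89]{Ama89}
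Shun-ichi Amari.
\newblock Characteristics of sparsely encoded associative memory.
\newblock {\em Neural Networks}, 2(6):451--457, 1989.

\bibitem[DHLUV17]{DHLUV17}
Mete Demircigil, Judith Heusel, Matthias L\"owe, Sven Upgang, and Franck Vermet.
\newblock On a model of associative memory with huge storage capacity.
\newblock {\em J. Stat. Phys.}, 168(2):288--299, 2017.

\bibitem[ET90]{ET90}
Paul Erd\H{o}s and Prasad Tetali.
\newblock Representations of integers as the sum of $k$ terms.
\newblock {\em Random Structures Algorithms}, 1(3):245--261, 1990.

\bibitem[GHLV16]{GHLV16}
Vincent Gripon, Judith Heusel, Matthias L\"owe, and Franck Vermet.
\newblock A comparative study of sparse associative memories.
\newblock {\em J. Stat. Phys.}, 164(1):105--129, 2016.

\bibitem[Hoe63]{Hoe63}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

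\bibitem[Hop82]{Hop82}
John~J. Hopfield.
\newblock Neural networks and physical systems with emergent collective
computational abilities.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 79(8):2554--2558, 1982.

\bibitem[JR02]{JR02}
Svante Janson and Andrzej Ruci\'nski.
\newblock The infamous upper tail.
\newblock {\em Random Structures Algorithms}, 20(3):317--342, 2002.

\bibitem[KH16]{KH16}
Dmitry Krotov and John~J. Hopfield.
\newblock Dense associative memory for pattern recognition.
\newblock In {\em Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[LV26]{LV26}
Matthias L\"owe and Franck Vermet.
\newblock On associative neural networks for sparse patterns with large
capacities.
\newblock {\em arXiv preprint arXiv:2603.26217}, version of September 2026.

\bibitem[New88]{New88}
Charles~M. Newman.
\newblock Memory capacity in neural network models: Rigorous lower bounds.
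\newblock {\em Neural Networks}, 1(3):223--238, 1988.

\bibitem[WBL69]{WBL69}
D.~J. Willshaw, O.~P. Buneman, and H.~C. Longuet-Higgins.
\newblock Non-holographic associative memory.
\newblock {\em Nature}, 222:960--962, 1969.

\end{thebibliography}

\end{document}
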